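\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{{\mathbb R}}
\newcommand{\x}{{\bf x}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Dir}{\operatorname{Dir}}

\begin{document}

\title{Affine-Invariant Re-normalized Maximum Likelihood Coding for Gaussian Mixtures with Consistent Estimation of the Number of Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The normalization term of the normalized maximum likelihood (NML) code diverges for Gaussian mixture models. The usual remedy restricts the data domain, and the selected number of clusters then depends on the restriction. We instead re-normalize with the mean and covariance matrix of the whole sample held fixed. The normalization term becomes finite and explicit, and differences of code-lengths become affine invariant. We sum over the cluster labels, add $\log K!$ for the number $K$ of clusters, and minimize over all $K$.

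For i.i.d.\ data from any fixed finite mixture of nondegenerate Gaussian distributions on $\R^m$, we prove that almost surely the true $K$ has the shortest code for all large $n$. Its margin is exactly $(m(m+3)/8+o(1))\log n$, and the error probability is at most $n^{-m(m+3)/8+o(1)}$. The method uses no bound on the number of clusters, the means or the covariance matrices. The proof also applies to Bayesian mixtures with Dirichlet$(\alpha)$ weights, normal-inverse-Wishart components and any everywhere positive prior on $K$. At every such true mixture, the posterior probability of a wrong $K$ is almost surely $n^{-\min\{\alpha/2,\,m(m+3)/8\}+o(1)}$.
\end{abstract}

\section{Introduction}

\subsection{Motivation and Previous Works}

Let $\x^n=(\x_1,\dots,\x_n)$ be a sequence in $\R^m$. For a model ${\cal M}$ with densities $f(\cdot\,;\theta)$ and maximum likelihood estimator (MLE) $\hat\theta$, the NML code-length \cite{Shtarkov} is
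\[
-\log f(\x^n;\hat\theta(\x^n))+\log{\cal C}({\cal M}),\qquad
{\cal C}({\cal M})=\int f({\bf y}^n;\hat\theta({\bf y}^n))\dd{\bf y}^n .
\]
The minimum description length (MDL) principle selects the model with the shortest code. Two questions arise when it is used to choose the number $K$ of clusters in a Gaussian mixture model (GMM). Since ${\cal C}({\cal M})=\infty$, can code-lengths be compared without prescribing a range for the data? And does the shortest code identify the true $K$?

For the first question, Rissanen \cite{Denoise} restricted the domain, optimized the restriction, and normalized a second time. Hirai and Yamanishi \cite{HY} carried this re-normalization over to GMMs with encoded labels. Their code-length takes $O(n^2K)$ time and depends on four hyper-parameters through a term proportional to $K$. They later noted that their closed form for the Gaussian normalization term is an upper bound, valid on a smaller domain \cite{HY17}. It has been suggested that one should re-normalize until the integral is finite \cite{RG}. With nested domains this never happens: if they have normalization terms $c_j\uparrow\infty$, the next integral is at least $\sum_j(c_j-c_{j-1})/c_j=\infty$. Restricted domains remain in use \cite{FSY}, and the luckiness code of \cite{Miya} has location and scale hyper-parameters. Noble and Rajkowski \cite{NR} proposed an affine-invariant clustering score, which is not derived as a code-length.

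For the second question, the evidence in \cite{HY} is experimental. Consistent estimators of $K$ can be built from nonparametric density estimates \cite{JPM}, but the results for likelihood and code-length criteria carry restrictions. Keribin \cite{Keribin} assumes a compact parameter set and an upper bound on $K$. Chambaz, Garivier and Gassiat \cite{CGG} remove the bound for known variance, using an added penalty that grows with $n$. Gassiat and van Handel \cite{GvH} find the minimal penalty for location mixtures. Gassiat and Naulet \cite{GN} give a minimax theory for separated location mixtures.

For Bayesian codes, Nobile \cite{Nobile} and Miller \cite{Miller} prove consistency outside an unspecified null set of parameters, while \cite{CR,GHN} assume compactness. Rousseau and Mengersen \cite{RM} analyze overfitted mixtures under a second-order identifiability condition. Such conditions fail for Gaussian distributions with unknown mean and covariance matrix, because the density satisfies the heat equation \cite{HN}. For these models, Drton and Plummer \cite{DP} work with bounds on the coefficient of $\log n$ in the Bayesian code-length.

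\subsection{Significance of This Paper}

1) {\em An exact normalization with no restriction of the data domain.}
The mean and covariance matrix of the whole sample can be encoded in the same way for every $K$. Given them, the parameters of the clusters range over a set of finite volume, which we compute. The resulting criterion has no location, scale or range parameter and is affine invariant. Its normalization terms take $O(n+K)$ time for fixed $m$.

2) {\em Strong consistency at every GMM, with the exact margin.}
After the labels are summed out, the true $K$ beats all other values simultaneously by $(m(m+3)/8+o(1))\log n$. This holds for every fixed mixture of nondegenerate Gaussian distributions, with no compactness assumption, variance floor or upper bound on $K$. The sum has exponentially many terms, so we also prove consistency for a closed-form version. That version needs a good fit only at the true $K$.

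3) {\em The exact rate for Bayesian estimation of the number of clusters.}
For priors with Dirichlet weights and a positive, continuous component density that is bounded on bounded sets, we remove the exceptional null set of \cite{Nobile,Miller} and determine the exponent of convergence. In particular we find the coefficient of $\log n$, called the learning coefficient in \cite{Watanabe}, for a GMM with unknown covariance matrices and one redundant component.

\section{Affine-Invariant Re-normalized Maximum Likelihood}

Logarithms are natural. Let $\Theta$ be the set of $\theta=(\mu,\Sigma)$ with $\Sigma$ positive definite. It carries Lebesgue measure $\dd\theta$ in the entries $\mu_i$ and $\Sigma_{ij}$, $i\le j$. Let $f(\x;\theta)$ be the Gaussian density and $\Gamma_m$ the multivariate gamma function, and put
\[
D=\dim\Theta=\frac{m(m+3)}2,\qquad \beta=\frac{m(m+2)}2 .
\]
We assume that $n\ge m+1$ and that no $m+1$ data points lie on a hyperplane. This excludes a null set.

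\subsection{A Single Cluster}

For $h\ge m+1$ Gaussian observations, let $g(\hat\theta;\theta)$ be the normal-Wishart density of the MLE $\hat\theta=(\hat\mu,\hat\Sigma)$. As in \cite{HY,HY17}, we use its value on the diagonal:
\[
g(\hat\theta;\hat\theta)=J(h)\,|\hat\Sigma|^{-\frac{m+2}2},\qquad
J(h)=\frac{\pi^{-m/2}\,(h/2{\rm e})^{mh/2}}{\Gamma_m(\frac{h-1}2)} .
\]
By sufficiency, $f(\x^h;\theta)/g(\hat\theta;\theta)$ does not depend on $\theta$. Setting $\theta=\hat\theta$ shows that it equals
\begin{equation}\label{eq:u}
u(h,\hat\Sigma)=(2\pi{\rm e})^{-\frac{mh}2}|\hat\Sigma|^{-\frac h2}\cdot\frac{|\hat\Sigma|^{\frac{m+2}2}}{J(h)} .
\end{equation}
This is the maximum likelihood, normalized over the data that share one value of the MLE. For $F\ge0$ we have
\begin{equation}\label{eq:push}
\int F(\hat\theta)\,u(h,\hat\Sigma)\dd\x^h=E_\theta\bigl[F(\hat\theta)/g(\hat\theta;\theta)\bigr]=\int_\Theta F(\theta')\dd\theta' .
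\end{equation}

\subsection{Code-Length for GMMs}

An {\em assignment} is an $n\times K$ matrix $r$ whose rows are probability vectors. A label sequence $z^n$ is an assignment with entries $0$ and $1$. Put $h_k=\sum_i r_{ik}$ and $\hat\omega_k=h_k/n$. Let $\hat\mu_k,\hat\Sigma_k$ be the mean and covariance matrix of the data under the weights $r_{ik}/h_k$. We call $r$ {\em admissible} if every $h_k\ge m+1$, in which case every $\hat\Sigma_k$ is nonsingular. From now on $\hat\theta=(\hat\mu,\hat\Sigma)$ refers to the whole sample.

Let ${\cal C}_1(K,n)=\sum_{z^n}\prod_k\hat\omega_k^{h_k}$ be the multinomial normalization term, which can be computed in $O(n+K)$ time \cite{KM}. The re-normalization term is
\begin{equation}\label{eq:V}
V_K=\frac{\pi^{\frac{m(K-1)}2}\,\Gamma_m(\frac{m+1}2)^K}{\Gamma_m(\frac{K(m+2)-1}2)}\;
|\hat\Sigma|^{\frac{(K-1)(m+2)}2}\prod_{k=1}^K\hat\omega_k^{-\beta}.
\end{equation}

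\begin{definition}
For an admissible assignment $r$, let
\[
\ell(\x^n,r;K)=-\log\frac{\prod_k\hat\omega_k^{h_k}}{{\cal C}_1(K,n)}-\log\frac{\prod_k u(h_k,\hat\Sigma_k)}{V_K}+\log K! .
\]
The code-length of the data for $K$ clusters is
\[
\ell(\x^n;K)=-\log\sum_{z^n\ {\rm admissible}}{\rm e}^{-\ell(\x^n,z^n;K)},
\]
and $\hat K_n$ is any minimizer of it over $K\ge1$. An empty sum gives $\ell=\infty$.
\end{definition}

Labelings with very small clusters were likewise discarded by Diebolt and Robert \cite{DR}, in order to use improper priors.

\begin{theorem}\label{th:code}
The following hold for all $m\ge1$ and $n\ge m+1$.
\begin{enumerate}
\item[(a)] For every probability density $\rho$ on $\Theta$,
\[
\int\rho(\hat\theta)\,{\rm e}^{-\ell(\x^n;K)}\dd\x^n\le1/K! .
\]
Hence $\ell(\x^n;K)-\log\rho(\hat\theta)+\log({\rm e}-1)$ is a code-length for $(K,\x^n)$, and its minimizer in $K$ does not depend on $\rho$.
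\item[(b)] An invertible map $\x\mapsto A\x+b$ adds $(n-m-2)\log|\det A|$ to $\ell(\x^n,r;K)$, whatever $r$ and $K$ are.
\item[(c)] If the data are i.i.d.\ from a single Gaussian distribution, then for every $t$,
\[
\Pr\Bigl\{\min_{K\ge2}\ell(\x^n;K)\le\ell(\x^n;1)-t\Bigr\}\le({\rm e}-2){\rm e}^{-t}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix an admissible $z^n$. By (\ref{eq:push}), the image of the measure $\prod_ku(h_k,\hat\Sigma_k)\dd\x^n$ under the cluster MLEs is $\prod_k\dd\hat\mu_k\dd\hat\Sigma_k$. In the variables $a_k=\hat\omega_k^{1/2}\hat\mu_k$ and $B_k=\hat\omega_k\hat\Sigma_k$, it is $\prod_k\hat\omega_k^{-\beta}\dd a_k\dd B_k$. An orthogonal transformation takes $(a_1,\dots,a_K)$ to $(\hat\mu,b_1,\dots,b_{K-1})$, and
\[
\hat\Sigma=\sum_{k=1}^KB_k+\sum_{j=1}^{K-1}b_jb_j^\top .
\]
Recall that $\int{\rm e}^{-\tr TB}|B|^{s-(m+1)/2}\dd B=\Gamma_m(s)|T|^{-s}$ for positive definite $T$ and $s>(m-1)/2$ \cite{Muirhead}. With $s=(K(m+2)-1)/2$, it gives
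\[
\int{\rm e}^{-\tr T\hat\Sigma}\prod_k\dd B_k\prod_j\dd b_j
=\pi^{\frac{m(K-1)}2}\,\Gamma_m(\tfrac{m+1}2)^K\,|T|^{-s}.
\]
Inverting this Laplace transform by the same formula, we find that the image of our measure under $\hat\theta$ is $V_K\dd\hat\theta$. Thus $\rho(\hat\theta)\prod_ku(h_k,\hat\Sigma_k)/V_K$ is a probability density in $\x^n$. Summing over $z^n$ proves (a).

(b) The map multiplies $u(h_k,\hat\Sigma_k)$ by $|\det A|^{-(h_k-m-2)}$ and $V_K$ by $|\det A|^{(K-1)(m+2)}$.

(c) We have $f(\x^n;\theta)=g(\hat\theta;\theta){\rm e}^{-\ell(\x^n;1)}$. By (a) with $\rho=g(\cdot\,;\theta)$, the mean of $\sum_{K\ge2}{\rm e}^{\ell(\x^n;1)-\ell(\x^n;K)}$ is at most ${\rm e}-2$. Apply Markov's inequality.
\end{proof}

\section{Estimation of the Number of Clusters}

In the rest of the paper the data are i.i.d.\ from a distribution $P^*$ with density
\[
p^*(\x)=\sum_{k=1}^{K^*}\omega_k^*f(\x;\theta_k^*),
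\]
where the $\omega^*_k$ are positive and the $\theta_k^*\in\Theta$ are distinct. Let $d=K^*(D+1)-1$ be its number of parameters. The distribution is fixed as $n\to\infty$. Constants $c,C$ and the $O$ and $o$ terms may depend on $P^*$ and on the priors introduced below, but not on $K$.

\begin{theorem}\label{th:main}
Almost surely,
\begin{align*}
\ell(\x^n;K^*)+\log p^*(\x^n)&=\Bigl(\frac d2+o(1)\Bigr)\log n,\\
\min_{K\ne K^*}\ell(\x^n;K)-\ell(\x^n;K^*)&=\Bigl(\frac{m(m+3)}8+o(1)\Bigr)\log n .
\end{align*}
In particular $\hat K_n=K^*$ for all large $n$. Moreover,
\[
\Pr\{\hat K_n\ne K^*\}\le n^{-m(m+3)/8+o(1)} .
\]
\end{theorem}

The sum over labels can be avoided by subtracting the entropy of one assignment, as in bits-back coding \cite{HvC}. Define
\[
\tilde\ell(\x^n,r;K)=\ell(\x^n,r;K)+\sum_{i,k}r_{ik}\log r_{ik}.
\]
Given $r$, this takes $O(nKm^2)$ operations. We use it only as a criterion and do not claim Kraft's inequality for it.

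\begin{theorem}\label{th:soft}
For each $n$ and each $K\le n/(m+1)$, let $r^{(K)}$ be an admissible assignment chosen from the data. Suppose that for large $n$ one of the following holds.
\begin{enumerate}
\item[(i)] $r^{(K^*)}$ minimizes $\tilde\ell(\x^n,\cdot\,;K^*)$.
\item[(ii)] $r^{(K^*)}$ consists of the posterior label probabilities under a fitted mixture $\tilde p_n$ with $K^*$ components. Almost surely its $\hat\omega_k$ and $|\hat\Sigma_k|$ stay bounded away from zero, and $\log\tilde p_n(\x^n)\ge\log p^*(\x^n)-o(\log n)$.
\end{enumerate}
Then almost surely $K^*$ is the unique minimizer of $\tilde\ell(\x^n,r^{(K)};K)$ for all large $n$.
\end{theorem}

Nothing is required of $r^{(K)}$ for $K\ne K^*$. For example, it may come from a spurious local maximum of the likelihood.

We next state the Bayesian result. Let $\alpha>0$. Let $H$ be a probability distribution on $\Theta$ whose density is positive, continuous, and bounded on bounded sets. Normal-inverse-Wishart distributions are examples. Under the prior $\Pi_K$, the weights $(\omega_1,\dots,\omega_K)$ are Dirichlet$(\alpha,\dots,\alpha)$, and independently the $\theta_k$ are i.i.d.\ from $H$. Write $P$ for the resulting mixture and $p$ for its density, and put
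\[
Q_K(\x^n)=\int p(\x^n)\dd\Pi_K,\qquad \gamma=\min\{\alpha,D/2\}.
\]

\begin{theorem}\label{th:bayes}
Almost surely,
\[
\frac{Q_{K^*}(\x^n)}{p^*(\x^n)}=n^{-\frac d2+o(1)},\qquad
\frac{Q_{K^*+1}(\x^n)}{p^*(\x^n)}=n^{-\frac{d+\gamma}2+o(1)} .
\]
For every prior $q$ on the positive integers with $q(K^*)>0$ and $q(K^*+1)>0$, the posterior probability of $\{K\ne K^*\}$ is almost surely $n^{-\gamma/2+o(1)}$.
\end{theorem}

The transition at $\alpha=D/2$ is the one found in \cite{RM} under second-order identifiability. Our proofs follow the classical scheme of tests and prior mass \cite{Schwartz}, which was applied to the order of a mixture in \cite{CR,RM}. The new part is the volume estimate of the next section. It has the sharp exponent, is uniform in $K$, and holds on the whole parameter space.

\section{Volume of the Mixtures near the True One}

\subsection{Separation of Distinct Components}

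Let $\bar\Theta$ be the closure of $\Theta$, so that $\Sigma$ may be singular. Let $\phi_\theta$ be the Gaussian measure with parameter $\theta\in\bar\Theta$. The Fourier transforms $\exp(i\xi^\top\mu-\xi^\top\Sigma\xi/2)$ for distinct $\theta$ are linearly independent over the polynomials in $\xi$. This follows from the classical one-variable fact by restriction to a generic line through the origin.

For a finite signed measure $\nu$, define the Hilbert norm
\[
\|\nu\|^2=E_\xi\Bigl|\int\psi_\xi\dd\nu\Bigr|^2,\qquad
\psi_\xi(\x)={\rm e}^{i\xi^\top\x-|\x|^2/2},\qquad \xi\sim N(0,I).
\]
We use three properties of it.
\begin{itemize}
\item Probability measures have norm at most $1$, and $\|\phi_\theta\|\le\int{\rm e}^{-|\x|^2/2}\dd\phi_\theta\to0$ as $|\theta|\to\infty$.
\item If probability measures $P_j$ satisfy $\|P_j-P^*\|\to0$, then $P_j\to P^*$ weakly. Indeed, the measures ${\rm e}^{-|\x|^2/2}P_j$ are tight, and every limit has the same Fourier transform as ${\rm e}^{-|\x|^2/2}P^*$. So $P_j$ converges vaguely to the probability measure $P^*$.
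\item The inner product $\langle\phi_\theta,\phi_{\theta'}\rangle$ is real analytic on a neighborhood of $\bar\Theta^2$. It equals
\[
|I+AT|^{-1/2}\exp\bigl(-b^\top(A^{-1}+T)^{-1}b/2\bigr),
\]
where $b=(\mu,\mu')$, $T={\rm diag}(\Sigma,\Sigma')$ and $A=\bigl(\begin{smallmatrix}2I&-I\\-I&2I\end{smallmatrix}\bigr)$.
\end{itemize}
Let $M(\nu)$ be the vector of all moments of $\nu$ of orders $0$ to $4$.

\begin{lemma}\label{lem:sep}
Let $\Theta_1,\Theta_2\subset\bar\Theta$ be disjoint compact semialgebraic sets, and let $L\ge1$. There is a constant $C$ such that
\[
|M(\nu_1)|\le C\|\nu_1+\nu_2\|
\]
whenever each $\nu_j$ is a real linear combination of at most $L$ measures $\phi_\theta$ with $\theta\in\Theta_j$.
\end{lemma}

\begin{proof}
By homogeneity we may take the coefficients in $[-1,1]$. The coefficients and parameters then range over a compact semialgebraic set $Z$. Both $|M(\nu_1)|^2$ and $\|\nu_1+\nu_2\|^2$ are analytic near $Z$. If the lemma fails, the semianalytic subset of $Z\times(0,1]$ defined by
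\[
\|\nu_1+\nu_2\|^2<s\,|M(\nu_1)|^2
\]
has a limit point with $s=0$. The curve selection lemma \cite{Loj} states that every point in the closure of a semianalytic set is the starting point of an analytic arc lying in the set for small $t>0$. So there is an analytic arc in $Z$ along which $M(\nu_1(t))\ne0$ for $t>0$ and
\begin{equation}\label{eq:arc}
\|\nu_1(t)+\nu_2(t)\|=o\bigl(|M(\nu_1(t))|\bigr)\qquad(t\downarrow0).
\end{equation}

Expand the Fourier transforms of $\nu_1(t)$ and $\nu_2(t)$ in powers of $t$. Let $k$ be the lowest order at which either has a nonzero coefficient. Moments are derivatives at $\xi=0$, so $M(\nu_1(t))=O(t^k)$.

The coefficient of $t^k$ for $\nu_j$ is a sum of polynomials times Gaussian Fourier transforms with parameters in $\Theta_j$. Since $\Theta_1$ and $\Theta_2$ are disjoint, the two coefficients cannot cancel. Their sum is therefore the Fourier transform of a tempered distribution $\sigma\ne0$. For small $t\ge0$, each $t$-derivative of the transforms is bounded by a polynomial in $\xi$. Hence $t^{-k}(\nu_1(t)+\nu_2(t))\to\sigma$ as tempered distributions.

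The function $\xi\mapsto\sigma(\psi_\xi)$ is continuous. It is not identically zero, since it is the Fourier transform of ${\rm e}^{-|\x|^2/2}\sigma$. Fatou's lemma now gives $\liminf_{t\downarrow0} t^{-k}\|\nu_1(t)+\nu_2(t)\|>0$, contradicting (\ref{eq:arc}).
\end{proof}

\subsection{Two Nearby Components}

Consider $w\phi_{\theta_0}+(1-w)\phi_{\theta_1}$. Identify $\theta_0-\theta_1$ with the pair of forms $a(\xi)=\xi^\top(\mu_0-\mu_1)$ and $B(\xi)=\xi^\top(\Sigma_0-\Sigma_1)\xi$. The cumulant generating function is a quadratic polynomial plus $\log(1-w+w{\rm e}^{a+B/2})$. Its terms of degrees three and four are $w(1-w)F_3/6$ and $w(1-w)F_4/24$, where
\begin{equation}\label{eq:F}
F_3=3aB+c_3a^3,\qquad F_4=3B^2+6c_3a^2B+c_4a^4,
\end{equation}
with $c_3=1-2w$ and $c_4=1-6w(1-w)$. Note that $|c_3|,|c_4|\le1$.

In this subsection, the norm $|\cdot|$ of a form is its largest absolute value on the unit sphere. By compactness, forms of degree at most two satisfy $c|F||F'|\le|FF'|\le|F||F'|$.

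\begin{lemma}\label{lem:two}
Let $0<\delta\le1/2$. Let $E$ be a subset of a fixed bounded set of pairs $(a,B)$, and suppose that $F_3$ and $F_4$ each vary by at most $\delta$ on $E$. Then $E$ has Lebesgue measure at most $C\delta^{D/2}\log(1/\delta)$, uniformly in $w$.
\end{lemma}

\begin{proof}
Put $N=m(m+1)/2$, so that $D=N+m$ and $N\ge m$. Let $\Lambda\ge12$ be a constant to be chosen. We split $E$ into three parts.

{\em Part 1: $|B|\le\Lambda|a|^2$.} For fixed $a$ with $|a|=s$, this inequality and the condition on $F_3$ confine $B$ to a set of diameter $C\min\{s^2,\delta/s\}$. The measure of this part is at most
\[
C\int_0^C\min\{s^2,\delta/s\}^Ns^{m-1}\dd s\le C\delta^{(2N+m)/3}\log(1/\delta),
\]
and $(2N+m)/3\ge D/2$.

On the rest of $E$ we have $|B|>\Lambda|a|^2$, and we use the identity
\begin{equation}\label{eq:F3}
F_3(a,B)-F_3(a',B')=(a-a')\bigl(3B+c_3(a^2+aa'+a'^2)\bigr)+3a'(B-B').
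\end{equation}
Taking $B'=B$ shows that for fixed $B$, the form $a$ is confined to a set of diameter $C\delta/|B|$.

{\em Part 2: $\Lambda|a|^2<|B|\le\sqrt\delta$.} The measure is at most
\[
C\int_0^{\sqrt\delta}\min\{1,\delta/t\}^mt^{N-1}\dd t\le C\delta^{(N+m)/2}\log(1/\delta).
\]

{\em Part 3: $|B|>\max\{\Lambda|a|^2,\sqrt\delta\}$.} Cover the range of $B$ by $O(\log(1/\delta))$ balls $\{|B-B_0|\le t/2\}$, where $t=|B_0|\ge\sqrt\delta$. Take two points of this part with $B,B'$ in one ball. Then $|B+B'|\ge t$, and $|a|,|a'|\le s:=\sqrt{2t/\Lambda}$. From (\ref{eq:F3}) and the difference of the two values of $F_4$,
\begin{align*}
t|a-a'|&\le C\delta+Cs|B-B'|,\\
t|B-B'|&\le C\delta+Cst|a-a'|+Cs^2|B-B'|,
\end{align*}
where $C$ does not depend on $\Lambda$. Substitute the first inequality into the second. Since $s^2=2t/\Lambda$ and $s$ is bounded, a large enough $\Lambda$ gives $|B-B'|\le C\delta/t$. For each such $B$, the form $a$ lies in a set of diameter $C\delta/t$. So each ball contributes at most $C(\delta/t)^D\le C\delta^{D/2}$.
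\end{proof}

\subsection{A Bound Uniform in the Number of Components}

\begin{lemma}\label{lem:ball}
Let $A_\varepsilon=\{\|P-P^*\|\le\varepsilon\}$. For all small $\varepsilon$ we have $\Pi_K(A_\varepsilon)=0$ when $K<K^*$, and
\[
\Pi_{K^*}(A_\varepsilon)\le C\varepsilon^d,\qquad
\sup_{K>K^*}\Pi_K(A_\varepsilon)\le\varepsilon^{d+\gamma}\log^C(1/\varepsilon).
\]
\end{lemma}

\begin{proof}
Write $\omega_k=y_k/Y$, where the $y_k$ are i.i.d.\ Gamma$(\alpha,1)$ and $Y=\sum_ky_k$. Then $Y$ is independent of $P$.

{\em Step 1: large $K$.} Let $\bar P=\int\phi_\theta\dd H$. Since $H$ has a positive density, $\int{\rm e}^{\tau|\x|^2}\dd\bar P=\infty$ for all $\tau>0$. Hence $v=\bar P-P^*\ne0$. If $\varepsilon\le\|v\|/2$, then $A_\varepsilon$ implies
\[
\sum_ky_k\bigl(\langle\phi_{\theta_k}-P^*,v\rangle-\|v\|^2/2\bigr)\le0 .
\]
The summands are i.i.d., with positive mean and a finite moment generating function near zero. Chernoff's bound gives $\Pi_K(A_\varepsilon)\le{\rm e}^{-cK}$. We may therefore assume that $K\le C\log(1/\varepsilon)$. Powers of $K$ can then be absorbed into $\log^C(1/\varepsilon)$.

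{\em Step 2: $K^*$ separated components.} For a probability measure $G$ on $\bar\Theta$, let $P_G=\int\phi_\theta\dd G$. The $\phi_\theta$-measure of a fixed ball tends to zero as $|\theta|\to\infty$. So if $P_{G_j}\to P^*$ weakly, then $(G_j)$ is tight and all its limits lie in
\[
{\cal G}=\{G:P_G=P^*\}.
\]
In particular ${\cal G}$ is weakly compact. It has many elements, since a Gaussian distribution is a continuous mixture of narrower ones. However, by linear independence, every $G\in{\cal G}$ has at least $K^*$ support points.

For each $G\in{\cal G}$, choose $K^*$ support points and open balls $U_1,\dots,U_{K^*}$ of $\bar\Theta$ centered at them. Take them so small that the open balls $U_j^+$ of twice the radius have disjoint closures. For some $\eta>0$, the set
\[
\{G':G'(U_j)>\eta\ \mbox{for all }j\}
\]
is a weakly open neighborhood of $G$. Finitely many of these sets cover ${\cal G}$. By the tightness just noted, for small $\varepsilon$ they also cover $\{G':\|P_{G'}-P^*\|\le\varepsilon\}$. This proves the claim for $K<K^*$. For $K\ge K^*$, it suffices to bound the probability of the part $A$ of $A_\varepsilon$ that lies in one of these sets.

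Put $A'=A\cap\{|Y-K\alpha|\le\varepsilon\}$. Independence and the form of the Gamma density give
\begin{equation}\label{eq:AA}
\Pr(A')\ge c\,\varepsilon K^{-1/2}\Pr(A).
\end{equation}
On $A'$ we have
\begin{equation}\label{eq:near}
\Bigl\|\sum_ky_k\phi_{\theta_k}-K\alpha P^*\Bigr\|\le\delta:=(K\alpha+2)\varepsilon .
\end{equation}
Also, each $U_j$ contains a component of weight at least $\eta/K$, and this component has $y_k\ge c_0:=\eta\alpha/2$. Call these $K^*$ components the {\em anchors}. At the cost of a factor $K^{K^*}$, we assume that they have indices $1,\dots,K^*$.

We shall use the following observation. If $\theta,\theta'$ lie in a bounded set and $|M(y\phi_\theta-y'\phi_{\theta'})|\le C\delta$, then the moments up to order two give
\begin{equation}\label{eq:pin}
|y-y'|\le C\delta,\qquad y\,|\theta-\theta'|\le C\delta .
\end{equation}
The joint density of $(y_j,\theta_j)$ is bounded on $[c_0,\infty)\times U_j$. So confining the moments of one anchor to a set of diameter $C\delta$ has probability at most $C\delta^{D+1}$.

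{\em Step 3: all other components are far away.} Put $\nu=\sum_{j\le K^*}y_j\phi_{\theta_j}-K\alpha P^*$. Lemma~\ref{lem:sep} with $\nu_2=0$ gives $|\nu(\R^m)|\le C_0\|\nu\|$. Fix $R$ such that $\|\phi_\theta\|\le1/(2C_0)$ for $|\theta|>R$.

Suppose that every component other than the anchors has $|\theta_k|>R$, and let $t$ be the sum of their $y_k$. Then $|t+\nu(\R^m)|\le\varepsilon$ and $\|\nu\|\le\delta+t/(2C_0)$. It follows that $t\le C\delta$ and $\|\nu\|\le C\delta$. Apply Lemma~\ref{lem:sep} to the difference of two such measures $\nu$. It shows that the moments of each anchor are confined to a set of diameter $C\delta$.

If $K=K^*$, this case is all of $A'$ and has probability at most $C\delta^{K^*(D+1)}=C\delta^{d+1}$. If $K>K^*$, we also have $y_{K^*+1}\le C\delta$, so its probability is at most $C\delta^{d+1+\alpha}$.

{\em Step 4: some other component has $|\theta_k|\le R$.} At the cost of a factor $K$, fix its index and rename it $0$. Condition on all components except $0,1,\dots,K^*$. By (\ref{eq:near}), any two possible values of $\sum_{j=0}^{K^*}y_j\phi_{\theta_j}$ differ by at most $2\delta$ in norm. There are two cases.

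(i) Suppose that $\theta_0$ lies in none of the $U_j^+$. The closures of the $U_j$ and the set $\{|\theta|\le R\}\setminus\bigcup_jU_j^+$ are disjoint and compact. By Lemma~\ref{lem:sep}, the moments of each of the $K^*+1$ components vary by at most $C\delta$. The anchors contribute a factor $C\delta^{d+1}$.

Let $\bar y$ be the supremum of the possible $y_0$, and let $C'$ be a large constant. If $\bar y\le C'\delta$, component $0$ contributes at most $C\delta^\alpha$. Otherwise (\ref{eq:pin}) gives $y_0\ge\bar y/2$, and it contributes at most
\[
C\bar y^{\alpha-1}{\rm e}^{-\bar y/2}\,\delta\,(\delta/\bar y)^D
\le C\bar y^{\alpha}{\rm e}^{-\bar y/2}(\delta/\bar y)^\gamma\le C\delta^\gamma .
\]

(ii) Suppose that $\theta_0$ lies in some $U_j^+$, say $U_1^+$. Apply Lemma~\ref{lem:sep} to the closures of the $U_j^+$. The anchors $2,\dots,K^*$ contribute $C\delta^{(K^*-1)(D+1)}$, and $M(y_0\phi_{\theta_0}+y_1\phi_{\theta_1})$ varies by at most $C\delta$.

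The variables $y=y_0+y_1$ and $w=y_0/y$ are independent, with laws Gamma$(2\alpha,1)$ and Beta$(\alpha,\alpha)$. Here $y\ge c_0$. So $y$ varies by at most $C\delta$, and so do the first four cumulants of $w\phi_{\theta_0}+(1-w)\phi_{\theta_1}$. Given $w$ and $\theta_0-\theta_1$, the first two cumulants confine $\theta_1$ to a set of diameter $C\delta$. Given $w$, the forms (\ref{eq:F}) vary by at most $C\delta/(w(1-w))$. By Lemma~\ref{lem:two}, the pair contributes at most
\[
C\delta^{D+1}\log(1/\delta)\;E_w\min\Bigl\{1,\Bigl(\frac\delta{w(1-w)}\Bigr)^{D/2}\Bigr\}
\le C\delta^{D+1+\gamma}\log^2(1/\delta).
\]

Altogether, $\Pr(A')\le CK^{K^*+1}\delta^{d+1+\gamma}\log^2(1/\delta)$ for $K>K^*$, and $\Pr(A')\le C\delta^{d+1}$ for $K=K^*$. The lemma follows from (\ref{eq:AA}).
\end{proof}

\section{Proofs of the Convergence Theorems}

\subsection{Upper and Lower Bounds for Mixture Codes}

\begin{lemma}\label{lem:upper}
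Let $\Pi$ be a finite measure on GMMs such that $\Pi(A_\varepsilon)\le\varepsilon^{a-o(1)}$ as $\varepsilon\to0$, where $a>0$. Put $Z_n=\int p(\x^n)/p^*(\x^n)\dd\Pi$. Then $Z_n\le n^{-a/2+o(1)}$ almost surely, and for each $b\ge0$,
\[
\Pr\{Z_n\ge n^{-b}\}\le n^{b-a/2+o(1)} .
\]
\end{lemma}

\begin{proof}
Let $P_n$ be the empirical measure, and put $\varepsilon_n^2=32(a+2)(\log n)/n$. Under sampling from any $P$, Hoeffding's inequality in Hilbert space \cite{Pinelis} gives
\[
\Pr\{\|P_n-P\|\ge t\}\le2{\rm e}^{-nt^2/8}.
\]
So the event $E_n=\{\|P_n-P^*\|\le\varepsilon_n/2\}$ fails with probability at most $2n^{-a-2}$ under $P^*$. It holds with probability at most $2n^{-a-2}$ under each $P\notin A_{\varepsilon_n}$.

Write $Z_n=Z_n'+Z_n''$, where $Z'_n$ is the integral over $A_{\varepsilon_n}$. By Fubini's theorem,
\[
EZ_n'=\Pi(A_{\varepsilon_n})\le n^{-a/2+o(1)},\qquad E[Z_n''1_{E_n}]\le Cn^{-a-2}.
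\]
Markov's inequality gives the probability bound. With the Borel--Cantelli lemma it also gives $Z_n''\le n^{-a}$ eventually.

For $2^j\le n<2^{j+1}$ and $j\ge2$, the term $Z_n'$ is at most the integral over $A_{\varepsilon_{2^j}}$, which is a nonnegative martingale in $n$. The probability that this martingale ever exceeds $j^2\Pi(A_{\varepsilon_{2^j}})$ is at most $j^{-2}$. Apply the Borel--Cantelli lemma again.
\end{proof}

For lower bounds we use three sets of parameters.
\begin{itemize}
\item $S_n^0$ consists of the $K^*$-component parameters within distance $n^{-1/2}$ of the true one.
\item $S_n^1$ is obtained from $S_n^0$ by replacing $\phi_{\theta_1}$ with
\[
w\phi_{\theta_1+(1-w)\Delta}+(1-w)\phi_{\theta_1-w\Delta},\qquad \tfrac13\le w\le\tfrac23,\quad|\Delta|\le n^{-1/4}.
\]
\item $S_n^2$ is obtained from $S_n^0$ by replacing $P$ with $(1-t)P+t\phi_\theta$, where $0<t\le n^{-1/2}$. Here $\theta$ ranges over a fixed compact subset of $\Theta$ with nonempty interior on which $\Sigma\preceq\Sigma_1^*/2$.
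\end{itemize}
The change of variables defining $S_n^1$ has Jacobian $\omega_1$. For $S_n^2$, the last weight is Beta$(\alpha,K^*\alpha)$ and is independent of the ratios of the other weights. Hence
\begin{equation}\label{eq:mass}
\begin{gathered}
\Pi_{K^*}(S_n^0)\ge cn^{-\frac d2},\qquad \Pi_{K^*+1}(S_n^1)\ge cn^{-\frac d2-\frac D4},\\
\Pi_{K^*+1}(S_n^2)\ge cn^{-\frac d2-\frac\alpha2}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:lower}
Let $S_n$ be one of these sets and $\Pi_K$ the corresponding prior. Except with a probability smaller than any power of $1/n$,
\[
\int_{S_n}\frac{p(\x^n)}{p^*(\x^n)}\dd\Pi_K\ge c\,\Pi_K(S_n)\,{\rm e}^{-(\log n)^{2/3}} .
\]
\end{lemma}

\begin{proof}
Put $\lambda=\log(p/p^*)$. We first check that on $S_n$,
\begin{equation}\label{eq:lam}
|\lambda(\x)|\le Cn^{-1/2}(1+|\x|)^4 .
\end{equation}
On compact parameter sets with positive weights, the first and second derivatives of $\log p(\x)$ are bounded by $C(1+|\x|)^4$. This proves (\ref{eq:lam}) for $S_n^0$. It also proves it for $S_n^1$, because the derivative in $\Delta$ vanishes at $\Delta=0$. For $S_n^2$, use that $f(\x;\theta)\le Cp(\x)$ for the added component and all $p\in S_n^0$.

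Since $E{\rm e}^\lambda=1$ under $P^*$, we obtain
\[
-E\lambda=E({\rm e}^\lambda-1-\lambda)\le\tfrac12\int\lambda^2(p^*+p)\dd\x\le C/n .
\]
Let $\bar\lambda$ be the average of $\lambda$ under $\Pi_K(\cdot\mid S_n)$. By Jensen's inequality, the integral in the lemma is at least $\Pi_K(S_n)\exp\sum_i\bar\lambda(\x_i)$.

The probability that some $|\x_i|$ exceeds $\log n$ is at most $Cn{\rm e}^{-c\log^2n}$. After truncation at that level, the sum has mean at least $-C$ and variance at most $C$, and its terms are bounded by $Cn^{-1/2}\log^4n$. By Bernstein's inequality, a deviation of $(\log n)^{2/3}$ has probability at most ${\rm e}^{-c(\log n)^{4/3}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bayes}]
Apply Lemmas~\ref{lem:ball} and \ref{lem:upper} to $\Pi_{K^*}$ with $a=d$. Apply them to $\Pi_{K^*+1}$ and to $\sum_{K\ne K^*}q(K)\Pi_K$ with $a=d+\gamma$. This gives the upper bounds. Lemma~\ref{lem:lower}, (\ref{eq:mass}) and the Borel--Cantelli lemma give matching lower bounds. The posterior odds against $K^*$ are therefore $n^{-\gamma/2+o(1)}$.
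\end{proof}

\subsection{Comparison with the Re-normalized Code}

From now on let $H$ have density proportional to $(1+|\mu|^2+\tr\Sigma)^{-\beta-1}$. This is integrable because $\{|\mu|^2+\tr\Sigma\le t\}$ has volume $ct^\beta$. This prior enters only the proof. We write $\Pi_K^\alpha$ and $Q_K^\alpha$ to show the Dirichlet parameter.

For small $\tau>0$, the variable ${\rm e}^{\tau|\x|^2}$ has $2D+4$ finite moments under $P^*$. For suitable constants, the event
\[
T_n=\Bigl\{c\le|\hat\Sigma|\le C,\quad\frac1n\sum_i{\rm e}^{\tau|\x_i|^2}\le C,\quad\#\{i:|\x_i|\le1\}\ge cn\Bigr\}
\]
therefore fails with probability $O(n^{-D-2})$. Almost surely it holds for all large $n$.

\begin{lemma}\label{lem:comp}
On $T_n$, for every $K$ and every admissible $r$,
\begin{equation}\label{eq:up}
\max\bigl\{{\rm e}^{-\ell(\x^n;K)},\ {\rm e}^{-\tilde\ell(\x^n,r;K)}\bigr\}\le C^KK^{-K/2}\,Q_K^\beta(\x^n).
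\end{equation}
On $T_n$, for large $n$ and $j=0,1$,
\begin{equation}\label{eq:down}
{\rm e}^{-\ell(\x^n;K^*+j)}\ge c\int_{S_n^j}p(\x^n)\dd\Pi_{K^*+j}^{\beta+1/2}.
\end{equation}
\end{lemma}

\begin{proof}
{\em The labels.} Let $\Dir_\alpha(h)$ be the Dirichlet$(\alpha)$ mean of $\prod_k\omega_k^{h_k}$. For $K\le n$ and $h_k\ge1$, Stirling's formula gives
\begin{equation}\label{eq:dir}
\Dir_\alpha(h)=\frac{\Gamma(K\alpha)\prod_k\Gamma(h_k+\alpha)}{\Gamma(\alpha)^K\,\Gamma(n+K\alpha)}
={\rm e}^{O(K)}K^{\alpha K}n^{-\frac{K-1}2}\prod_k\hat\omega_k^{h_k+\alpha-\frac12}.
\end{equation}
For $\alpha=1/2$ this also holds when some $h_k=0$. Summing it over all $z^n$ yields
\[
{\cal C}_1(K,n)={\rm e}^{O(K)}K^{-K/2}n^{(K-1)/2}.
\]
On $T_n$, (\ref{eq:V}) gives $V_K={\rm e}^{O(K)}K^{-\beta K}\prod_k\hat\omega_k^{-\beta}$. Consequently
\begin{equation}\label{eq:ell}
{\rm e}^{-\ell(\x^n,r;K)}=\frac{{\rm e}^{O(K)}}{K!}\,\Dir_{\beta+1/2}(h)\prod_ku(h_k,\hat\Sigma_k).
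\end{equation}

{\em The clusters.} Put $f_k(\theta)=\prod_if(\x_i;\theta)^{r_{ik}}$. Substitute
\[
\mu=\hat\mu_k+\hat\Sigma_k^{1/2}\mu',\qquad\Sigma=\hat\Sigma_k^{1/2}\Sigma'\hat\Sigma_k^{1/2}.
\]
The Jacobian is $|\hat\Sigma_k|^{(m+2)/2}$, so by (\ref{eq:u}),
\[
f_k(\theta)\dd\theta=u(h_k,\hat\Sigma_k)\,J(h_k)\,{\rm e}^{-h_k\kappa(\theta')}\dd\theta',
\]
where $\kappa(\theta')={\rm KL}(N(0,I)\,\|\,\phi_{\theta'})$. By Stirling's formula, $J(h)$ is of exact order $h^{D/2}$ for $h\ge m+1$.

For $h\ge2m+2$, the integral $\int{\rm e}^{-h\kappa}\dd\theta'$ is a finite normal-inverse-Wishart integral, and Laplace's method bounds it by $Ch^{-D/2}$. The density of $H$ is bounded, so
\begin{equation}\label{eq:ulow}
u(h_k,\hat\Sigma_k)\ge c\int f_k\dd H\qquad(h_k\ge2m+2).
\end{equation}

In the other direction, integrate only over $|\theta'-(0,I)|\le ch_k^{-1/2}$. On this set $h_k\kappa\le C$ and $|\mu|^2+\tr\Sigma\le C(|\hat\mu_k|^2+\tr\hat\Sigma_k)$. On $T_n$, Jensen's inequality gives
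\[
|\hat\mu_k|^2+\tr\hat\Sigma_k=\frac1{h_k}\sum_ir_{ik}|\x_i|^2\le\frac1\tau\log\frac C{\hat\omega_k}.
\]
So the density of $H$ is at least $c\,\hat\omega_k^{1/2}$ on this set, and
\begin{equation}\label{eq:uup}
u(h_k,\hat\Sigma_k)\le C\hat\omega_k^{-1/2}\int f_k\dd H\qquad(h_k\ge m+1).
\end{equation}

{\em Proof of (\ref{eq:up}).} By (\ref{eq:dir}),
\[
\Dir_{\beta+1/2}(h)\prod_k\hat\omega_k^{-1/2}={\rm e}^{O(K)}K^{K/2}\Dir_\beta(h).
\]
With (\ref{eq:ell}) and (\ref{eq:uup}), this gives
\[
{\rm e}^{-\ell(\x^n,r;K)}\le C^KK^{-K/2}\int\prod_{i,k}\bigl(\omega_kf(\x_i;\theta_k)\bigr)^{r_{ik}}\dd\Pi_K^\beta .
\]
Summing over label sequences proves (\ref{eq:up}) for $\ell$. For $\tilde\ell$, use the inequality of weighted means,
\begin{equation}\label{eq:amgm}
\prod_k\bigl(\omega_kf(\x_i;\theta_k)/r_{ik}\bigr)^{r_{ik}}\le p(\x_i).
\end{equation}

{\em Proof of (\ref{eq:down}).} Let $K=K^*+j$. Insert (\ref{eq:ulow}) into (\ref{eq:ell}) and sum over the $z^n$ with all $h_k\ge2m+2$. This gives
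\[
{\rm e}^{-\ell(\x^n;K)}\ge c\int p(\x^n)\,{\Pr}_p\{\min_kh_k\ge2m+2\mid\x^n\}\dd\Pi_K^{\beta+1/2},
\]
where ${\Pr}_p$ is the conditional law of the labels under the mixture $p$. The labels are independent under this law. For parameters in $S_n^j$, a point with $|\x_i|\le1$ receives each label with probability at least $c$. On $T_n$ there are at least $cn$ such points, so the conditional probability exceeds $1/2$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Since $\beta\ge D/2$, we have $\gamma=D/2$ for $\alpha=\beta$. With $C$ as in (\ref{eq:up}), the measure
\[
\Pi=\sum_{K\ne K^*}C^KK^{-K/2}\,\Pi_K^\beta
\]
is finite. By Lemma~\ref{lem:ball}, it satisfies the hypothesis of Lemma~\ref{lem:upper} with $a=d+D/2$. Apply that lemma to $\Pi$ and to $\Pi_{K^*}^\beta$. By (\ref{eq:up}), almost surely
\begin{equation}\label{eq:final}
\frac{{\rm e}^{-\ell(\x^n;K^*)}}{p^*(\x^n)}\le n^{-\frac d2+o(1)},\qquad
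\max_{K\ne K^*}\frac{{\rm e}^{-\ell(\x^n;K)}}{p^*(\x^n)}\le n^{-\frac d2-\frac D4+o(1)} .
\end{equation}
The reverse inequalities follow from (\ref{eq:down}), (\ref{eq:mass}) and Lemma~\ref{lem:lower}. Since $D/4=m(m+3)/8$, this proves the almost sure statements.

Now fix $\zeta>0$. Except with probability $O(n^{-D-2})$, the event $T_n$ holds and ${\rm e}^{-\ell(\x^n;K^*)}\ge n^{-d/2-\zeta}p^*(\x^n)$. In that case $\hat K_n\ne K^*$ implies $Z_n\ge n^{-d/2-\zeta}$, where $Z_n$ is formed with $\Pi$. By Lemma~\ref{lem:upper}, this has probability at most $n^{-D/4+\zeta+o(1)}$. Let $\zeta$ tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:soft}]
By (\ref{eq:up}), the second bound in (\ref{eq:final}) also holds for $\tilde\ell$, uniformly in $r$. It remains to show that almost surely
\begin{equation}\label{eq:softlow}
{\rm e}^{-\tilde\ell(\x^n,r^{(K^*)};K^*)}\ge n^{-d/2-o(1)}p^*(\x^n).
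\end{equation}
By (\ref{eq:u}),
\[
{\rm e}^{-\tilde\ell(\x^n,r;K^*)}
=\max_{\omega,\theta}\prod_{i,k}\Bigl(\frac{\omega_kf(\x_i;\theta_k)}{r_{ik}}\Bigr)^{r_{ik}}
\cdot\frac{\prod_k|\hat\Sigma_k|^{\frac{m+2}2}/J(h_k)}{K^*!\;{\cal C}_1(K^*,n)\,V_{K^*}} .
\]
In case (ii), equality holds in (\ref{eq:amgm}) at the parameters of $\tilde p_n$, so the maximum is at least $\tilde p_n(\x^n)$. The last factor is eventually at least a positive multiple of $n^{-K^*D/2-(K^*-1)/2}=n^{-d/2}$. This proves (\ref{eq:softlow}).

By the strong law of large numbers, the posterior label probabilities under $p^*$ are eventually admissible and satisfy (ii). A minimizer does at least as well, which settles case (i).
\end{proof}

\section{Conclusion}

Conditioning on the mean and covariance matrix of the whole sample makes the re-normalization of a GMM finite and explicit, with no restricted domain. Once the labels are summed out, the shortest code identifies the number of clusters of every fixed nondegenerate GMM, with a margin asymptotic to $\frac{m(m+3)}8\log n$. The same volume estimate gives the exact exponent at which the Bayesian posterior settles on that number.

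The convergence results assume a correctly specified model, and they are not uniform over the true mixture. We have not shown that the exponent in the error probability is sharp, nor how to find in polynomial time the fit required by Theorem~\ref{th:soft}.

\begin{thebibliography}{99}

\bibitem{CGG} A.~Chambaz, A.~Garivier, and E.~Gassiat. A minimum description length approach to hidden Markov models with Poisson and Gaussian emissions. Application to order identification. {\em J. Statist. Plann. Inference}, 139, 2009.

\bibitem{CR} A.~Chambaz and J.~Rousseau. Bounds for Bayesian order identification with application to mixtures. {\em Ann. Statist.}, 36, 2008.

\bibitem{RG} S.~de Rooij and P.~Gr\"unwald. An empirical study of MDL model selection with infinite parametric complexity. arXiv:cs/0501028, 2005.

\bibitem{DR} J.~Diebolt and C.~P. Robert. Estimation of finite mixture distributions through Bayesian sampling. {\em J. Roy. Statist. Soc. B}, 56, 1994.

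\bibitem{DP} M.~Drton and M.~Plummer. A Bayesian information criterion for singular models. {\em J. Roy. Statist. Soc. B}, 79, 2017.

\bibitem{FSY} K.~Fukuzawa, A.~Suzuki, and K.~Yamanishi. Normalized maximum likelihood code-length on Riemannian data spaces. arXiv:2508.21466, 2025.

\bibitem{GN} E.~Gassiat and Z.~Naulet. Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129, 2026.

\bibitem{GvH} E.~Gassiat and R.~van Handel. Consistent order estimation and minimal penalties. {\em IEEE Trans. Inform. Theory}, 59, 2013.

\bibitem{GHN} A.~Guha, N.~Ho, and X.~Nguyen. On posterior contraction of parameters and interpretability in Bayesian mixture modeling. {\em Bernoulli}, 27, 2021.

\bibitem{HvC} G.~E. Hinton and D.~van Camp. Keeping the neural networks simple by minimizing the description length of the weights. {\em Proc. COLT}, 1993.

\bibitem{HY} S.~Hirai and K.~Yamanishi. Normalized maximum likelihood coding for exponential family with its applications to optimal clustering. arXiv:1205.3549, 2012.

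\bibitem{HY17} S.~Hirai and K.~Yamanishi. Upper bound on normalized maximum likelihood codes for Gaussian mixture models. arXiv:1709.00925, 2017.

\bibitem{HN} N.~Ho and X.~Nguyen. Convergence rates of parameter estimation for some weakly identifiable finite mixtures. {\em Ann. Statist.}, 44, 2016.

\bibitem{JPM} L.~F. James, C.~E. Priebe, and D.~J. Marchette. Consistent estimation of mixture complexity. {\em Ann. Statist.}, 29, 2001.

\bibitem{Keribin} C.~Keribin. Consistent estimation of the order of mixture models. {\em Sankhy\=a A}, 62, 2000.

\bibitem{KM} P.~Kontkanen and P.~Myllym\"aki. A linear-time algorithm for computing the multinomial stochastic complexity. {\em Inform. Process. Lett.}, 103, 2007.

\bibitem{Loj} S.~{\L}ojasiewicz. {\em Ensembles semi-analytiques}. IHES, 1965.

\bibitem{Miller} J.~W. Miller. Consistency of mixture models with a prior on the number of components. {\em Dependence Modeling}, 11, 2023.

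\bibitem{Miya} K.~Miyaguchi. Normalized maximum likelihood with luckiness for multivariate normal distributions. arXiv:1708.01861, 2017.

\bibitem{Muirhead} R.~J. Muirhead. {\em Aspects of Multivariate Statistical Theory}. Wiley, 1982.

\bibitem{Nobile} A.~Nobile. {\em Bayesian Analysis of Finite Mixture Distributions}. PhD thesis, Carnegie Mellon University, 1994.

\bibitem{NR} J.~Noble and {\L}.~Rajkowski. A score function for Bayesian cluster analysis. arXiv:1905.10209, 2019.

\bibitem{Pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. {\em Ann. Probab.}, 22, 1994.

\bibitem{Denoise} J.~Rissanen. MDL denoising. {\em IEEE Trans. Inform. Theory}, 46, 2000.

\bibitem{RM} J.~Rousseau and K.~Mengersen. Asymptotic behaviour of the posterior distribution in overfitted mixture models. {\em J. Roy. Statist. Soc. B}, 73, 2011.

\bibitem{Schwartz} L.~Schwartz. On Bayes procedures. {\em Z. Wahrsch. Verw. Gebiete}, 4, 1965.

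\bibitem{Shtarkov} Yu.~M. Shtarkov. Universal sequential coding of single messages. {\em Probl. Inform. Transm.}, 23, 1987.

\bibitem{Watanabe} S.~Watanabe. {\em Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.

\end{thebibliography}

\end{document}
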